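# Speed-Gradient Entropy Dynamics without a Compact Carrier: Convergence to the Gibbs Density and Its Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed-gradient equation for entropy maximization is studied on a σ-finite state space with finitely many conservation laws. We assume that the conserved values are those of a Gibbs density. Every solution with locally integrable $L^2$ speed is shown to converge to this density in total variation and almost everywhere. The initial density may be unbounded, may have zeros and may have entropy $-\infty$. Solutions are unique. They exist under an openness condition, which covers square integrable constraints on a carrier of finite measure and conservation of mean and covariance on $\mathbb R^d$. The entropy tends to its maximum if and only if it is initially finite. When the Gibbs density decays exponentially in the constraint functions, a finite entropy deficit is bounded on both sides through an explicit tail functional of the initial density. This gives exact asymptotics for regularly varying tails and, on nonatomic spaces, the optimal exponent for bounded data.

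## I. Introduction

Jaynes's maximum entropy principle (MaxEnt) [1] identifies the equilibrium of a system from its conserved quantities. The maximum entropy production principle (MEPP) [2] concerns the path to that equilibrium. The speed-gradient (SG) principle of control theory turns MEPP into a differential equation.

For finitely many states this was done by Fradkov [3]. Fradkov and Shalymov [4] passed to probability density functions (pdfs) on a compact carrier and obtained

$$\dot p=-\Gamma(I-\Psi)\log p. \tag{1}$$

Here $\Gamma>0$, and $\Psi$ is the orthogonal projection in $L^2$ onto the span of the constants and the energy. Their main results [4, Theorems 4–6] assert that solutions and their entropies converge to those of the Gibbs state. The argument uses Barbalat's lemma. It presupposes a global solution and bounds on integrals involving $\log p$ and $1/p$, and it gives no rate.

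The journal version [5] was followed by extensions to other entropies and divergences [6]–[8]. Existence, uniqueness and stability for discrete distributions are established in [6]. Different evolution laws arise from the steepest entropy ascent of Beretta [9] and from constrained Wasserstein gradient flows [10], [11].

With the mass constraint alone, (1) has the form $\dot p=-f(p)+\int f(p)$. Ball and Şengül [12] proved well-posedness of such equations on $[0,1]$ for $L^2$ data, treated them as Hilbert space gradient flows, and studied pointwise bounds and convergence. Bounded solutions are studied further in [13], [14]. The pointwise arguments in these papers use the fact that all points obey the same scalar equation, which fails when energy is also conserved.

For square integrable data on a compact carrier, existence and convergence for (1) are within reach of the classical theory of convex gradient flows [15]. We know of no result for general integrable data, or for a carrier of infinite measure, where $\Psi$ is not defined. The latter case contains the Gaussian and Maxwell distributions.

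The main result of this paper removes both restrictions and determines the rate. We allow any σ-finite carrier and any finite number of constraints, and we assume that a Gibbs density $p^*$ satisfies the constraints. With $\Gamma=1$, and with solutions as defined in Section II, we prove the following.

1. Solutions are unique. Under an openness condition (H1), which cannot simply be dropped, they exist for every initial pdf satisfying the constraints (Theorem 1).
2. Every solution converges to $p^*$ in total variation and almost everywhere (Theorem 2). Its entropy converges to the maximum exactly when the initial entropy is finite (Theorem 3).
3. Under a decay condition (H2) on $p^*$, a finite entropy deficit is governed by an explicit functional $R(t)$ of the initial pdf. It is asymptotic to $R(t)$ when $R$ is regularly varying (Theorem 4).
4. Under (H2), bounded initial pdfs give uniform convergence and a deficit $O(e^{-2t/\|p^*\|_\infty})$. On a nonatomic space this exponent is attained for an open dense set of such pdfs (Theorem 5).

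As in [12], we regard the equation as a gradient flow. We work in the affine space $p(0)+L^2$ with a renormalized entropy, since the velocity is square integrable even when the pdf is not. Convergence at time $T$ is proved by separating the peaks of $p(0)$ above a level proportional to $T$. The upper bounds on the rate use the standard comparison of entropy with entropy production.

Section II formulates the SG equation on a general carrier. Section III introduces the Gibbs density and the hypotheses. Section IV contains the theorems and their proofs. Standard facts are collected in the Appendix.

## II. Speed-Gradient Principle

Let $(\Omega,\mu)$ be a σ-finite measure space. Integrals without further indication are over $\Omega$ with respect to $\mu$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\mu)$. For real measurable functions $h_1,\dots,h_M$ put

$$W=\operatorname{span}\{1,h_1,\dots,h_M\},\qquad \omega=1+\sum_m|h_m|,\qquad |v|_\omega=\|v/\omega\|_\infty\quad(v\in W).$$

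Let $\mathcal P$ be the set of pdfs with

$$\int p\,\omega<\infty,\qquad \int p\,h_m=E_m,\quad m=1,\dots,M. \tag{2}$$

The SG principle prescribes a velocity proportional to the gradient of entropy production, corrected by Lagrange multipliers that keep the state in $\mathcal P$. Rescaling time, we take $\Gamma=1$ and obtain

$$\dot p=-\log p+w(t),\qquad w(t)\in W. \tag{3}$$

**Definition.** A *solution* with initial value $p_0\in\mathcal P$ is a curve $p(t)\in\mathcal P$, $t\ge0$, with the following properties.

- The curve $u(t)=p(t)-p_0$ is locally absolutely continuous from $[0,\infty)$ to $L^2$, and $u(0)=0$.
- For almost every $t$, we have $p(t)>0$ a.e. and (3) holds.

If $\mu(\Omega)<\infty$ and $W\subset L^2$, then $\dot p\perp W$. Hence $w=\Psi\log p$, where $\Psi$ projects onto $W$, and (3) is (1). Conversely, a solution of (1) with $\|\log p(t)\|_2$ locally integrable is a solution in our sense.

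Statements involving $w$ or time derivatives are understood outside a null set of times. The letter $C$ denotes constants that may depend on the constraints and on $p_0$, but not on time or on the point $r\in\Omega$.

## III. Jaynes's Maximum Entropy Principle

The following assumption is in force throughout.

**(G)** *The set $\mathcal P$ contains a Gibbs density $p^*=e^{w^*}$ with $w^*\in W$.*

Put

$$q=p-p^*,\qquad \ell=\log(p/p^*),\qquad \eta(y)=y\log(y/p^*)-y+p^*\ge0,$$

with $\eta(y)=+\infty$ for $y<0$. The entropy $S(p)=-\int p\log p$ of any $p\in\mathcal P$ satisfies

$$V(p):=\int\eta(p)=S(p^*)-S(p)\in[0,\infty].$$

So $p^*$ is the unique maximizer, and $S_{\max}=S(p^*)$. We call $V$ the entropy deficit and write $V(t)=V(p(t))$. The initial values of $q$ and $\ell$ are $q_0$ and $\ell_0$. With $v=w-w^*$ and $\nu(t)=|v(t)|_\omega$, a solution satisfies

$$\dot q=-\ell+v,\qquad |v|\le\nu\omega,\qquad \int qf=0\quad(f\in W). \tag{4}$$

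Two further conditions are used only where stated.

**(H1)** *The set $\Theta=\{w\in W:\int\min(e^w,1+w^2)<\infty\}$ is open in $W$.*

**(H2)** *The function $p^*e^{\delta\omega}$ is essentially bounded for some $\delta>0$.*

They cover the following situations.

(a) Let $\mu(\Omega)<\infty$ and $h_m\in L^2$. Then $\Theta=W$, so (H1) holds. If the $h_m$ are bounded, (H2) holds too. For bounded $h_m$, (G) follows once $\mathcal P$ contains a positive pdf $p$. Indeed, the convex function $\int e^w-\int pw$ tends to $+\infty$ on every ray in $W$, and its minimizer is $w^*$.

(b) Let $\mu(\Omega)=\infty$, with one energy $h\ge0$ such that $\int e^{-bh}<\infty$ for all $b>0$. Then $\Theta=\{a-bh:b>0\}$, and both conditions hold.

(c) Let $\Omega=\mathbb R^d$, and let the $h_m$ be polynomials of degree at most two. Then $\Theta$ consists of the elements of $W$ with negative definite quadratic part, and both conditions hold. If the mean and covariance are conserved, (G) holds for every initial pdf with finite second moments, and $p^*$ is Gaussian.

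## IV. Maximization of Entropy with the Speed-Gradient Method

### A. System with finitely many conservation laws

#### 1) Existence of solutions and equilibrium stability

**Theorem 1.** *Let $p_0\in\mathcal P$.*

*(a) There is at most one solution. Its speed $\sigma(t)=\|\dot p(t)\|_2$, taken with the right derivative for $t>0$, is nonincreasing and tends to zero. For all $t\geq0$,*

$$\int\big[\eta(p(t))-\eta(p_0)\big]=-\int_0^t\sigma^2\,ds>-\infty. \tag{5}$$

*(b) Under (H1) the solution exists, and $p(t)>0$ a.e. for every $t>0$.*

**Proof.** *Step 1: the renormalized entropy.* For $K\ge1$ let $B_K=\{q_0>K\omega\}$. Recall that $|w^*|\le C\omega$.

On $B_K$ we have $p_0>\omega$ and $0<\ell_0\le\log p_0+C\omega$, so $\ell_0^2\le Cp_0\omega$. Therefore $\delta_K:=\|\ell_01_{B_K}\|_2\to0$ as $K\to\infty$. Off $B_K$ we have $\ell_0\le\log(1+K\omega e^{-w^*})\le C_K\omega$, so

$$c_K:=\int_{B_K^c}\eta(p_0)<\infty. \tag{6}$$

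For $u\in L^2$, convexity gives

$$\eta(p_0+u)-\eta(p_0)\ge \ell_0u1_{B_K}-\eta(p_0)1_{B_K^c}.$$

Hence $F(u)=\int[\eta(p_0+u)-\eta(p_0)]$ is well defined, with values in $(-\infty,\infty]$. It is convex, and lower semicontinuous by Fatou's lemma. Also $F(0)=0$ and

$$F(u)\ge-c_K-\delta_K\|u\|_2. \tag{7}$$

The set $\mathcal U=\{u\in L^2:p_0+u\in\mathcal P\}$ need not be closed. Let $G$ be the supremum of the continuous affine functions on $L^2$ that do not exceed $F$ on $\mathcal U$. Then $G$ is convex and lower semicontinuous, $G\ge F$, and $G=F$ on $\mathcal U$.

*Step 2: proof of (a).* Let $\mathcal A$ be the set of pairs $(u,\xi)\in\mathcal U\times L^2$ such that $p=p_0+u>0$ a.e. and $\log p-\xi\in W$. For such a pair and $u'\in\mathcal U$,

$$\eta(p_0+u')-\eta(p)\ge\ell\,(u'-u).$$

The right side is integrable with integral $\langle\xi,u'-u\rangle$, because $\ell-\xi\in W$. Taking $u'=0$ shows that $F(u)<\infty$. Thus $F(u')\ge F(u)+\langle\xi,u'-u\rangle$ on $\mathcal U$, and so $\mathcal A\subset\partial G$.

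Every solution therefore satisfies $-\dot u\in\partial G(u)$ and $u(0)=0$. The theorem on gradient flows in the Appendix gives uniqueness, monotonicity of $\sigma$, and (5). By (5) and (7),

$$\int_0^T\sigma^2\le c_K+\delta_K\int_0^T\sigma .$$

Dividing by $T$ shows that $\sigma_\infty=\lim\sigma(t)$ satisfies $\sigma_\infty^2\le\delta_K\sigma_\infty$ for every $K$. Hence $\sigma_\infty=0$.

*Step 3: a dual problem.* Assume (H1). Following Minty's criterion [16], we fix $f\in L^2$ and seek $(u,\xi)\in\mathcal A$ with $u+\xi=f$.

Let $\phi:\mathbb R\to(0,\infty)$ be the inverse of $y\mapsto y+\log y$, and put $\Phi=\phi+\phi^2/2$. Then $\Phi'=\phi$, and $\phi'=\phi/(1+\phi)\in(0,1)$ is increasing. Moreover, $\sqrt\Phi$ is Lipschitz and $\Phi(s)\asymp\min(e^s,1+s^2)$. It follows that $w\in\Theta$ if and only if $\Phi(f+w)\in L^1$.

Let $w\in\Theta$. The function $w+2\delta\omega$ is the maximum of the functions $w+2\delta(1\pm h_1\pm\dots\pm h_M)$, which lie in $\Theta$ for small $\delta>0$. Using $\phi'\le1$ and the convexity of $\Phi$, we get

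$$\omega\,\phi(p_0+f+w+\delta\omega)\le\omega p_0+\delta^{-1}\Phi(f+w+2\delta\omega)\in L^1. \tag{8}$$

This applies in particular to $w^*\in\Theta$.

Put $s_0=p_0+f+w^*$ and $b(s,z)=\Phi(s+z)-\Phi(s)-\phi(s)z\ge0$. Define

$$\Xi(v)=\int b(s_0,v)+\int(\phi(s_0)-p_0)v,\qquad v\in W.$$

This function is convex and lower semicontinuous. By (8) it is finite and differentiable on $\Theta-w^*$, with derivative $g\mapsto\int(\phi(s_0+v)-p_0)g$.

It is infinite elsewhere. Indeed, $b(s,z)$ is nondecreasing in $s$. So $\Xi(v)<\infty$ implies $b(f+w^*,v)\in L^1$, and then $\Phi(f+w^*+v)\in L^1$.

Let $v\ne0$ and $\lambda\to\infty$. By monotone convergence, $\Xi(\lambda v)/\lambda$ tends to $+\infty$ if $\mu\{v>0\}>0$. Otherwise it tends to $-\int p_0v=-\int p^*v>0$. Hence $\Xi$ attains its minimum [17, Theorem 27.1]. Its domain is open, so the derivative vanishes at the minimizer $v$. With $w=w^*+v$, this says that $p=\phi(p_0+f+w)$ is a positive element of $\mathcal P$.

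*Step 4: proof of (b).* The function $u=p-p_0$ equals $f+w-\log p$. On $\{u\ge0\}$ it is at most $\phi(f+w)\in L^2$. On $\{u<0\}$ we have both $|u|\le p_0$ and $|u|\le\log_+p_0+|f|+|w|$. There

$$|u|\le\log_+p_0+|f|+\sqrt{p_0|w|}\in L^2.$$

So $(u,f-u)\in\mathcal A$, as required.

Now let $(u',\xi')\in\partial G$ and take $f=u'+\xi'$. Monotonicity of $\partial G$ forces the pair just constructed to equal $(u',\xi')$. Hence $\mathcal A=\partial G$. The gradient flow of $G$ from $0$ is then a solution, and it lies in the domain of $\mathcal A$ for all $t>0$. $\Box$

By (5) and (A3), $\|p(t)-p^*\|_1^2\le4V(p_0)$ for all $t$. In this sense the equilibrium is stable.

**Example 1.** Condition (H1) cannot be omitted from (b). Let $\Omega=[0,1]$, $h=r^{-1/2}$ and $E_1=2$, so that $p^*=1$. Choose a bounded $g\ne0$, supported in $\{h<2\}$, with $\int g=\int gh=0$. Put $p_0=1+sg$ with $s>0$ small.

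The equation with the mass constraint alone has a local solution $\tilde p$ in $L^\infty$, and

$$\frac{d}{dt}\int\tilde p\,h\,\Big|_{t=0}=\frac{s^2}{2}\int(h-2)g^2+O(s^3)<0 .$$

Suppose that (3) has a solution $p$, with $w=a+bh$. Since $w_+\in L^2$ and $h\notin L^2$, we have $b\le0$. For small $t$,

$$\tfrac12\tfrac{d}{dt}\|p-\tilde p\|_2^2\le b\Big(2-\int\tilde p\,h\Big)\le0 .$$

Thus $p=\tilde p$, which contradicts conservation of energy.

#### 2) Asymptotic convergence

The multipliers can be estimated on one fixed part of the carrier.

**Lemma 1.** *There are constants $C_0,\delta_0>0$ and a set $\Omega_0$ of finite measure, on which $p_0$ and $\omega$ are bounded, such that every solution starting at $p_0$ satisfies*

$$\nu\le C_0\Big(1+\sigma+\int_{\Omega_0}q\ell\Big), \tag{9}$$

$$\nu\le C_0\Big(\sigma+\int_{\Omega_0}|q|\Big)\quad\text{whenever }\int_{\Omega_0}|q|\le\delta_0. \tag{10}$$

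**Proof.** Exhaust $\Omega$ by increasing sets of finite measure on which $p_0+\omega$ is bounded. Since $\dim W<\infty$, restriction to one of them, $\Omega_0$, is injective on $W$. So $|v|_\omega\le C_1\int_{\Omega_0}|v|$ for $v\in W$. On $\Omega_0$ the density $p^*$ lies between positive constants.

If $|\ell|\ge1$, then $|q|\ge p^*/2$. Hence $|\ell|\le1+Cq\ell$ on $\Omega_0$, and (9) follows from $v=\dot p+\ell$.

Let $\Omega_1=\Omega_0\cap\{|q|\le p^*/2\}$. Then $\mu(\Omega_0\setminus\Omega_1)\le C\int_{\Omega_0}|q|$. For small $\delta_0$ this gives $C_1\int_{\Omega_0\setminus\Omega_1}|v|\le\nu/2$, so $\nu\le2C_1\int_{\Omega_1}|v|$. On $\Omega_1$ we have $|\ell|\le C|q|$, which proves (10). $\Box$

Put

$$\varepsilon(T)=\int\min\big(|q_0|\,\omega,\ q_0^2/T\big).$$

By dominated convergence, $\varepsilon(T)\to0$ as $T\to\infty$.

**Theorem 2.** *Every solution satisfies*

$$\|p(T)-p^*\|_1^2\le C\varepsilon(T)\quad\text{for all large }T.$$

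*Moreover, $p(t,r)\to p^*(r)$ for almost every $r$, and $w(t)\to w^*$.*

**Proof.** Fix a large $T$, write $\varepsilon=\varepsilon(T)$, and let $B=\{|q_0|>T\omega\}$. Then $\Omega_0\subset B^c$. The constants $C$ below do not depend on $T$. Define

$$N=\int_{B^c}q^2,\quad J=\int_{B^c}q\ell,\quad m=\int_B|q|\omega,\quad Y=\int_B|\ell|\omega,\quad \beta=\int_B\omega^2 .$$

The choice of $B$ gives

$$N(0)\le\varepsilon T,\qquad m(0)\le\varepsilon,\qquad \beta\le\varepsilon/T.$$

The functions $N$ and $m$ are absolutely continuous, because $u$ is absolutely continuous in $L^2$ and $\omega1_B\in L^2$. By (4),

$$\tfrac12\dot N=-J-\int_Bqv\le-J+m\nu,\qquad \dot m\le-Y+\beta\nu. \tag{11}$$

*Step 1: averaged estimates.* Let $T'\le T$ be maximal such that $m\le1/(2C_0)$ on $[0,T']$. On this interval, (9) and (11) give

$$\dot N\le-J+2C_0m(1+\sigma).$$

Theorem 1 gives $\int_0^T(1+\sigma)\le CT$. Therefore

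$$\int_0^{T'}J\le\varepsilon T+CT\max_{[0,T']}m.$$

By (9), $\int_0^{T'}\nu\le CT$. The second inequality in (11) now gives $m(t)+\int_0^tY\le C\varepsilon$ for $t\le T'$. For large $T$ this is less than $1/(2C_0)$. Thus $T'=T$, and

$$\max_{[0,T]}m+\int_0^TY+\frac1T\int_0^TJ\le C\varepsilon. \tag{12}$$

We also have $J=-\int_{B^c}q\dot p-\int_Bqv\le\sqrt N\sigma+m\nu$. Inserting this in (9) gives

$$\nu\le2C_0\big(1+\sigma+\sqrt N\,\sigma\big)\quad\text{on }[0,T]. \tag{13}$$

So $\nu\in L^2(0,T)$, and $\nu$ is bounded on $[t_0,T]$ for each $t_0>0$.

*Step 2: the entropy off $B$.* Let $V_c(t)=\int_{B^c}\eta(p(t))$. By (6), $V_c(0)<\infty$. By (13), $\ell=v-\dot p$ belongs to $L^2((0,T)\times B)$. The chain rule in the Appendix gives

$$\int_B\big[\eta(p(t))-\eta(p_0)\big]=\int_0^t\!\!\int_B\ell\dot p. \tag{14}$$

Subtracting this from (5), we see that $V_c$ is absolutely continuous and

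$$\dot V_c=-\sigma^2-\int_B\ell\dot p\le-\int_Bv\dot p=\int_B(v\ell-v^2)\le\nu Y. \tag{15}$$

By (A1), $V_c\le J$. So (12) provides $s\in[T/2,T]$ with $V_c(s)\le C\varepsilon$.

For $t\ge s$, as long as $4V_c\le\delta_0^2$, inequalities (A3) and (10) give $\nu\le C_0(\sigma(1)+\delta_0)$. On such a time interval, (12) and (15) yield $V_c\le C\varepsilon$. When $T$ is large this is less than $\delta_0^2/4$, so by continuity the bound persists up to time $T$:

$$V_c(T)\le C\varepsilon. \tag{16}$$

Consequently $\|q(T)\|_1\le2\sqrt{V_c(T)}+m(T)\le C\sqrt\varepsilon$.

*Step 3: multipliers and pointwise convergence.* By (10) and $\sigma\to0$, we have $\nu(t)\to0$. For almost every $r$,

$$\tfrac{d}{dt}|q|\le-|\ell|+\nu\omega. \tag{17}$$

If $|q|\ge\delta>0$, then $|\ell|\ge\log(1+\delta/p^*)$. So $|q(t,r)|$ eventually falls below $\delta$ and stays there. $\Box$

#### 3) Convergence of differential entropies

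**Theorem 3.** *Along every solution with $S(p_0)>-\infty$, the entropy $S(p(t))$ is nondecreasing and tends to $S_{\max}$. If $S(p_0)=-\infty$, then $S(p(t))=-\infty$ for all $t$.*

**Proof.** Monotonicity and the second assertion follow from (5). Let $V(0)<\infty$. In (14) we have $\ell\dot p=\ell(v-\ell)\le v^2/4$. Together with (16), this gives

$$V(T)\le C\varepsilon(T)+\int_B\eta(p_0)+\frac{\varepsilon(T)}{4T}\int_0^T\nu^2 .$$

The sets $B$ decrease to a null set as $T\to\infty$. Also $\nu$ is locally square integrable and tends to zero. Hence all three terms tend to zero. $\Box$

**Example 2.** On $[0,1]$, with the mass constraint alone, take $p_0=1/(r\log^2(e/r))$. This pdf is continuous on $(0,1]$ and satisfies $\log p_0\in L^2$, but $S(p_0)=-\infty$. The solution converges to the uniform pdf, while its entropy stays at $-\infty$. So finiteness of the initial entropy, which is implicit in [4, Theorems 3 and 6], is a necessary hypothesis.

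### B. Rate of convergence

In this subsection we assume (H2) and write $P=\|p^*\|_\infty$. For $L>P$, the function $\log(L/p^*)$ is at least $\log(L/P)>0$ and at least $\delta\omega-C$. So there is $c=c(L)>0$ with

$$\log(L/p^*)\ge c\,\omega. \tag{18}$$

#### 1) Entropy deficit

Let $\tau=q_0/\ell_0$ be the logarithmic mean of $p_0$ and $p^*$. We set $\tau=p^*$ where $q_0=0$, and $\tau=0$ where $p_0=0$. It lies between $p_0$ and $p^*$, and it will turn out to be the lifetime of a high peak. Define

$$R(t)=\int_{\{\tau>t\}}\ell_0^2\,(\tau-t).$$

This function is nonincreasing. By (A2), $R(t)\le2V(0)$ for $t\ge P$.

**Theorem 4.** *Assume (H2), and let $p$ be a solution with $S(p_0)>-\infty$. For every $\epsilon\in(0,1)$ and $L>P$ there is $t_1$ such that, for $t\ge t_1$,*

$$V(t)\ge(1-\epsilon)R((1+\epsilon)t), \tag{19}$$

$$V(t)\le V(0)e^{-2(t-t_1)/L}+(1+\epsilon)\frac2L\int_{t_1}^te^{-2(t-s)/L}R((1-\epsilon)s)\,ds. \tag{20}$$

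*In particular, if $R$ is positive and regularly varying at infinity, then $S_{\max}-S(p(t))\sim R(t)$.*

**Proof.** By Theorem 2 and (13), $\int_0^t\nu=o(t)$. All $o(\cdot)$ terms below refer to $t\to\infty$ and are uniform in $r$.

*Step 1: lower bound.* Consider the set $\{\tau>(1+\epsilon)t\}$, with $t>L$. There $p_0>t$, so $\ell_0\ge\log(t/P)$. By (18) we also have $\ell_0\ge c\omega$. Hence $\omega\int_0^t\nu\le o(t)\ell_0\le o(1)q_0$.

By (17), $q(s)\le2q_0$ for $s\le t$ when $t$ is large, and so $\ell(s)\le\ell_0+\log2$. Integrating (4) gives

$$q(t)\ge\ell_0\big(\tau-t-o(t)\big)\ge\ell_0\big(\tau-(1+\epsilon/2)t\big)\ge\epsilon q_0/4. \tag{21}$$

It follows that $\ell(t)\ge\ell_0-\log(4/\epsilon)$. Since $\eta(p)\ge q(\ell-1)$ when $q\ge0$, for large $t$ we obtain

$$\eta(p(t))\ge(1-\epsilon)\ell_0^2\big(\tau-(1+\epsilon)t\big).$$

Integration over the set proves (19).

*Step 2: entropy and entropy production.* Let $Z(t)=\{p(t)>L\}$. Off $Z(t)$, (A1) and (4) give

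$$\eta(p)\le qv-q\dot p-\frac{q^2}{2L}\le qv+\frac L2\dot p^{\,2}. \tag{22}$$

On $Z(t)$, (A2) and (18) give $q\omega\le2\eta(p)/c$. Since $\int qv=0$, we conclude that

$$V\le\frac L2\sigma^2+\Big(1+\frac{2\nu}{c}\Big)\int_{Z(t)}\eta(p). \tag{23}$$

*Step 3: descent of the peaks.* For fixed $r$ put

$$\theta(y)=\int_L^{\max(y,L)}\frac{ds}{\log(s/p^*)}\le\frac yc .$$

Choose $t_0$ such that $\nu<c$ after time $t_0$. By (18), $p(\cdot,r)$ then decreases whenever it exceeds $L$. So if $r\in Z(t)$ and $t>t_0$, then $p(\cdot,r)>L$ on all of $[t_0,t]$.

At any time, $\frac{d}{dt}\theta(p)\le-1+\nu/c$ if $p>L$, and this derivative vanishes a.e. otherwise. Therefore, on $Z(t)$,

$$0<\theta(p(t))\le\theta(p_0)-t+o(t). \tag{24}$$

For large $t$ this implies $p(t)\le p_0$ and $p_0\ge ct/2$ on $Z(t)$. Next, for $y>L$,

$$\frac{\theta(y)\log(y/p^*)}{y}\le1+\int_{L/y}^1\frac{\log(1/z)}{\log(zy/P)}\,dz .$$

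The last integral does not depend on $r$, and it tends to zero as $y\to\infty$ by dominated convergence. Hence $\theta(p_0)\le(1+o(1))\tau$ on $Z(t)$. With (24), this shows that for large $t$

$$Z(t)\subset\{\tau>(1-\epsilon)t\}. \tag{25}$$

On $Z(t)$ we also have $\eta(L)\le L\ell_0\le L\ell_0^2/c$. Therefore

$$\eta(p(t))=\eta(L)+\int_L^{p(t)}\log\frac{s}{p^*}\,ds\le\ell_0^2\Big(\frac Lc+\theta(p(t))\Big)\le(1+o(1))\,\ell_0^2\big(\tau-(1-\epsilon)t\big).$$

Insert this in (23), and use $\dot V=-\sigma^2$ and $\nu\to0$. For large $t$,

$$\dot V\le-\frac2L\Big[V-(1+\epsilon)R((1-\epsilon)t)\Big].$$

Gronwall's inequality gives (20).

*Step 4: regular variation.* Splitting the integral in (20) at $(1-\epsilon)t$ gives

$$V(t)\le(1+\epsilon)R((1-\epsilon)^2t)+O(e^{-2\epsilon t/L}).$$

A regularly varying function decays more slowly than any exponential. Divide this bound and (19) by $R(t)$, then let $t\to\infty$ and $\epsilon\to0$. $\Box$

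**Example 3.** Let $\Omega=[0,1]$ with bounded $h_m$. Suppose that $p_0$ is bounded outside each neighborhood of $0$, and that $p_0(r)\sim kr^{-\alpha}$ as $r\to0$, where $k>0$ and $0<\alpha<1$.

Substitute $r=r_ty$ in $R(t)$, with $r_t=(k/(t\log t))^{1/\alpha}$. Then $\ell_0/\log t\to1$ and $q_0/(t\log t)\to y^{-\alpha}$. The normalized integrand vanishes for $y>C$ and is at most $Cy^{-\alpha}(1+|\log y|)$. Hence

$$R(t)\sim r_t\,t\log^2t\int_0^1(y^{-\alpha}-1)\,dy,$$

and Theorem 4 gives

$$S_{\max}-S(p(t))\sim\frac{\alpha}{1-\alpha}\,k^{1/\alpha}\,t^{1-1/\alpha}(\log t)^{2-1/\alpha}.$$

For $p_0=1/(2\sqrt r)$ the deficit is asymptotic to $1/(4t)$, whichever bounded quantities are conserved.

#### 2) Uniform convergence

**Theorem 5.** *Assume (H2).*

*(a) If $p_0/\omega\notin L^\infty$, a solution is unbounded at all large times.*

*(b) If $p_0/\omega\in L^\infty$, a solution satisfies, as $t\to\infty$,*

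$$S_{\max}-S(p(t))=O(e^{-2t/P}),\qquad \|p(t)-p^*\|_\infty=O(te^{-t/P}).$$

*(c) If $\mu$ is nonatomic, there is an open dense subset of $\mathcal P\cap L^\infty$, in the $L^\infty$ norm, such that every solution starting in it satisfies*

$$\limsup_{t\to\infty}\,t^{-1}\log V(t)=-2/P.$$

**Proof.** Take $L=2P$ in (18). If $p_0\le K\omega$, then $\tau\le\max(2P,K/c)$. Conversely, if $\tau\le K$, then $p_0\le P+K(\log_+p_0+C\omega)$, so $p_0/\omega$ is bounded. Thus $\tau$ and $p_0/\omega$ are bounded or unbounded together.

*(a)* The proof of (21) does not use finite entropy. With $\epsilon=1/2$ it gives $q(t)\ge c\tau/8$ on $\{\tau>3t/2\}$, and $\tau$ is unbounded.

*(b)* By (6), $V(0)<\infty$. By (25), $p(t)\le2P$ for large $t$. Note that $\sigma(t)^2\le V(t-1)$ by (5) and monotonicity. So (10) and (A3) give, for any $\lambda>0$,

$$V=O(e^{-2\lambda t})\quad\Longrightarrow\quad\nu+\|q\|_1=O(e^{-\lambda t}). \tag{26}$$

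Suppose that, for large $t$, we have $\max(p(t),p^*)\le L(t)\le2P$, where $L(t)$ is continuous and $\int^\infty|1/L(t)-\lambda|\,dt<\infty$. We claim that

$$V=O(e^{-2\lambda t}),\qquad \|q\|_\infty=O(te^{-\lambda t}). \tag{27}$$

Inequality (22) now holds on all of $\Omega$ with $L(t)$ in place of $L$. Integrating it gives $\dot V\le-2V/L(t)$, which proves the first bound.

Let $a=\ell/q$, the mean of $1/s$ between $p^*$ and $p$. It is nonincreasing in $p$. Therefore

$$a\ge\frac1{L(t)},\qquad a\ge\frac{\log(2P/p^*)}{2P}\ge\frac{c\,\omega}{2P}.$$

By (17) and (26), $\frac{d}{dt}|q|\le-a(|q|-C_2e^{-\lambda t})$ for some constant $C_2$. The function $z=(|q|-C_2e^{-\lambda t})_+$ is at most $2P$ and satisfies

$$\dot z\le-z/L(t)+\lambda C_2e^{-\lambda t}.$$

This proves the second bound in (27).

Apply the claim first with $L(t)=2P$ and $\lambda=1/(2P)$. Its conclusion allows a second application with $L(t)=P+Cte^{-t/(2P)}$ and $\lambda=1/P$. This gives (b).

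*(c)* Since $\mu$ is nonatomic, we can choose disjoint sets $X_n$, $n\ge1$, of positive measure on which $p^*\ge P(1-2^{-n})$ and every $h_m$ oscillates by at most $1/n$. Their union $X$ has finite measure, and $\omega$ is bounded on $X$ by (H2). Put

$$[f]=\limsup_{n\to\infty}\ \operatorname*{ess\,osc}_{X_n}f .$$

This is a continuous seminorm on $L^\infty$, and $[p^*]=0$.

Choose $g_n$ supported in $X_n$, orthogonal to $W$, with $\|g_n\|_\infty=1$. Then $\tilde p=p^*+\frac P4\sum_ng_n$ lies in $\mathcal P\cap L^\infty$, and $[\tilde p]\ge P/4$. Taking convex combinations with $\tilde p$ shows that the open set $\{p_0\in\mathcal P\cap L^\infty:[p_0]>0\}$ is dense.

Let $[p_0]>0$, and suppose that $V=O(e^{-2\lambda t})$ with $\lambda>1/P$. Fix $\lambda'\in(1/P,\lambda)$. By (b), there are $n_1$ and $t_1\ge1$ such that $p(t),p^*\ge1/\lambda'$ on $X_n$ for $n\ge n_1$ and $t\ge t_1$. On these sets, (26) gives

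$$\tfrac{d}{dt}|q|\ge-\lambda'|q|-Ce^{-\lambda t}.$$

Hence, for $s>t\ge t_1$,

$$e^{\lambda't}|q(t)|\le e^{\lambda's}|q(s)|+Ce^{(\lambda'-\lambda)t}.$$

The first term on the right tends to zero in $L^1$ as $s\to\infty$. Thus

$$[p(t)]\le Ce^{-\lambda t}. \tag{28}$$

We now bound $[p(t)]$ from below. On $X$, the chain rule and $\dot p^2=v\dot p-\ell\dot p$ give

$$\int_0^1\dot p^{\,2}dt\le2\eta(p_0)+\omega^2\int_0^1\nu^2dt\le C .$$

So $|p(t)-p_0|\le C\sqrt t$ on $X$ for $t\le1$, and $[p(t_0)]>0$ for some $t_0\in(0,1)$.

On $[t_0/2,\infty)$ the function $\nu$ is bounded, so $\dot p\ge-\log p-C$ on $X$. It follows that $p\ge\min(t_0/2,e^{-C-1})>0$ on $X$ for $t\ge t_0$.

Suppose that $p\ge1/\kappa$ on $X_n$, for all large $n$, during an interval $[s,t]$ with $s\ge t_0$. For almost all $r,r'\in X_n$, equation (3) shows that $d=p(\cdot,r)-p(\cdot,r')$ satisfies

$$\tfrac{d}{dt}|d|\ge-\kappa|d|-C/n .$$

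Integrating and letting $n\to\infty$ gives $[p(t)]\ge e^{-\kappa(t-s)}[p(s)]$.

Apply this on $[t_0,t_1]$, and then on $[t_1,t]$ with $\kappa=\lambda'$. We get $[p(t)]\ge c'e^{-\lambda't}$ with $c'>0$, which contradicts (28). Together with (b), this proves (c). $\Box$

## V. Conclusion

When a Gibbs density satisfies the constraints, every SG trajectory converges to it, on any σ-finite carrier. For example, every pdf on $\mathbb R^d$ with finite second moments starts a unique trajectory that conserves its mean and covariance and converges in total variation to the corresponding Gaussian.

Under (H2), two mechanisms determine the rate. The bounded part of the pdf relaxes on the time scale $\|p^*\|_\infty/\Gamma$. A high peak survives for a time close to $\tau/\Gamma$, where $\tau$ is the logarithmic mean of the initial and limit densities.

We have not treated constraints that admit no Gibbs density. The exact rate in total variation for unbounded data is also left open.

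## Appendix: Preliminary Information

*Gradient flows* [15, Theorems 3.1, 3.2 and 3.6]. Let $G$ be a convex lower semicontinuous function from a Hilbert space to $(-\infty,\infty]$, with $G(u_0)<\infty$. There is a unique locally absolutely continuous curve $u$ on $[0,\infty)$ with $u(0)=u_0$ and $-\dot u\in\partial G(u)$ a.e. For every $t>0$ its right derivative exists and belongs to $-\partial G(u(t))$. The norm of this derivative is nonincreasing, and

$$G(u_0)-G(u(t))=\int_0^t\|\dot u\|^2ds .$$

*Pointwise form and chain rule.* For a solution we use the version $p(t,r)=p_0(r)+\int_0^t\dot u(s,r)\,ds$. By Fubini's theorem, for almost every $r$ it is locally absolutely continuous in $t$, is positive for almost every $t$, and satisfies (4). If $\ell\dot p$ is integrable on $(0,t)$ at such a point, then

$$\eta(p(t))-\eta(p_0)=\int_0^t\ell\dot p\,ds .$$

To see this, replace $\eta'$ by $\max(\eta',-n)$ and let $n\to\infty$, using dominated convergence.

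*Inequalities for $\eta$.* We have $\eta''(y)=1/y$. Taylor's formula at $p^*$ and at $p>0$ gives

$$\frac{q^2}{2\max(p,p^*)}\le\eta(p)\le q\ell-\frac{q^2}{2\max(p,p^*)}. \tag{A1}$$

The left inequality extends to $p=0$ by continuity. Concavity of the logarithm gives

$$\eta(p)\ge q\ell/2\qquad\text{if }p\ge p^*. \tag{A2}$$

For a pdf $p$ and a measurable set $X$, (A1) and the Cauchy–Schwarz inequality give a form of Pinsker's inequality:

$$\Big(\int_X|q|\Big)^2\le4\int_X\eta(p). \tag{A3}$$
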